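\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hS}{\widehat{\Sigma}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Nearly Exponential Lower Bound for Short-Step Gradient Descent in Neural Rank-One plus Sparse Decomposition of Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baes, Herrera, Neufeld and Ruyssen split a covariance matrix into a low-rank part $MM^T$ and a sparse part by writing $M$ as the output of a neural network and running gradient descent on a smoothed $\ell^1$ loss. If the parameters stay bounded, the smallest gradient in $N$ iterations is $O(N^{-1/2})$, with a constant polynomial in the dimensions. We show that no such polynomial bound holds for the distance to the optimum. For every fixed sparsity level and infinitely many $n$, we construct an $n$-by-$n$ rank-one plus sparse covariance matrix with polynomially bounded integer entries on which the method, run with rank one and Huber smoothing, needs $\exp(\Omega(n/\log n))$ iterations to bring the loss within $1$ of its minimum. This holds for every depth and every initialization under two conditions: the width of the last hidden layer and the initial norm of the output layer obey a polynomial bound fixed in advance, and the steps are short descent steps. No spurious minimum is involved, since with non-summable step sizes almost every such initialization leads to the planted decomposition. For activations that vanish at zero and a particular initialization, the same matrices show that the $N^{-1/2}$ bound is tight in the worst case, up to a factor polylogarithmic in $N$.
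\end{abstract}

\section{Introduction}

We construct rank-one plus sparse covariance matrices that the neural network method of Baes, Herrera, Neufeld and Ruyssen \cite{BHNR} decomposes correctly, but only after a nearly exponential number of iterations. The result concerns the method with rank $k=1$, Huber smoothing and short descent steps. Within these limits, neither the depth of the network nor the choice of the starting point helps, as long as the output layer has polynomial size and polynomial initial norm.

In Finance, the low-rank part of a covariance matrix $\Sigma$ represents a few common factors, and the sparse part lists the pairs of assets whose dependence these factors do not explain. The method of \cite{BHNR} fixes the number $k$ of factors and minimizes a smoothed version of
\begin{equation}\label{eq:l1}
\|MM^T-\Sigma\|_1,\qquad M\in\R^{n\times k}.
\end{equation}
The matrix $M$ is not updated directly. It is the output of a neural network evaluated at one fixed input, and gradient descent acts on the weights. Such parametrizations have been proposed as a way to ease non-convex optimization \cite{LS}, and added depth can indeed accelerate gradient descent \cite{ACH}. For bounded weights, \cite{BHNR} bounds the smallest gradient in $N$ iterations by $N^{-1/2}$ times a polynomial in the dimensions. This raises two questions. Can the exponent $1/2$ be improved for this particular loss while keeping a polynomial constant? Does the method also approach its limit in polynomial time? We answer both in the negative.

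Several positive results are known under assumptions on $\Sigma$. Principal Component Pursuit recovers an incoherent low-rank part from randomly placed corruptions \cite{CLMW}. A factorized gradient method does so at a linear rate when every row and column has few corrupted entries \cite{YPCC}. If $k=1$ and $\Sigma$ itself has rank one, then \eqref{eq:l1} has no spurious second-order stationary point \cite{GS}. If moreover $\Sigma$ has no zero entry, the subgradient method with small diminishing steps finds the global minimum from almost every starting point \cite{CLL}.

The known negative results do not settle our questions. Rank-one approximation in the $\ell^1$ norm is NP-hard \cite{GV}, but this says nothing about the time a local method needs to approach its own limit. The lower bounds of \cite{HKT} concern Lipschitz constants of networks, not iteration counts. Over all smooth functions, the exponent $1/2$ is sharp for steepest descent \cite{CGT} and for every first-order method \cite{CDHS}, even in dimension seven \cite{ZLS}. Closest to our result, Du et al.\ \cite{Du} show that randomly initialized gradient descent can take exponential time. These lower bounds choose the objective freely. Here only the data $\Sigma$ may be chosen, all its entries carry the same weight, and one matrix must defeat all networks and starting points at once.

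Our proof borrows several ideas. Long winding valleys made of chained quadratic equations go back to Nesterov's Chebyshev--Rosenbrock function, analysed by Jarre \cite{Jarre}; we use angle doubling on the circle, which has no folds. Computing a square from inversions and additions is a device of Abrahamsen, Adamaszek and Miltzow \cite{AAM}. Our control of the output layer is a projected form of the computation behind the balancedness laws of \cite{DHL}. Finally, we derive a gradient bound from sharpness and weak convexity as in \cite{DDMP}.

Section~\ref{sec:main} recalls the method and states the lower bound, Theorem~\ref{thm:main}, with its consequences. Section~\ref{sec:construction} builds the covariance matrix. The proofs are in Section~\ref{sec:proof}.

\section{Neural network parametrized optimization and a lower bound on its convergence rate}\label{sec:main}

For a vector, a matrix or a list of matrices, $\|\cdot\|$ is the Euclidean norm of its entries, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of their absolute values. We write $\one$ for the all-ones vector. Throughout, $k=1$, so that $M\in\R^n$.

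The network of \cite{BHNR} has $m$ hidden layers, of widths $\ell_1,\dots,\ell_m$, and an activation $\sigma:\R\to[-1,1]$ with bounded first and second derivatives. Its input $v_0$ lists the upper triangular entries of $\Sigma$, and $v_{i+1}=\sigma(A^{(i)}v_i+b^{(i)})$ for $0\le i<m$. With $\Theta:=(A^{(0)},b^{(0)},\dots,A^{(m)},b^{(m)})$, its output is
\[
M(\Theta):=A^{(m)}v_m+b^{(m)}=UY,\qquad U:=\big(A^{(m)},b^{(m)}\big),\qquad Y:=\begin{pmatrix}v_m\\ 1\end{pmatrix}.
\]
We call $U$ the output layer. The vector $Y$ does not depend on $U$, and $1\le\|Y\|^2\le\ell_m+1$. The loss with Huber smoothing is
\[
\varphi(\Theta):=\sum_{i,l=1}^n\mu_\varepsilon\big([M(\Theta)M(\Theta)^T-\Sigma]_{il}\big),\qquad
\mu_\varepsilon(t):=\begin{cases}\frac{t^2}{2\varepsilon}+\frac\varepsilon2&\text{if }|t|\le\varepsilon,\\ |t|&\text{otherwise,}\end{cases}
\]
and $\varphi^*$ is its minimum. The method iterates $\Theta_{j+1}=\Theta_j-h_j\nabla\varphi(\Theta_j)$ with $h_j>0$. We write $M_j,U_j,Y_j$ for the values of $M,U,Y$ at $\Theta_j$.

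By \cite[Theorem~II.1]{BHNR}, the gradient $\nabla\varphi$ has a Lipschitz constant $L$ on the ball $\{\|\Theta\|\le D\}$ which, for fixed $m$ and $\sigma$, is polynomial in $n$, $D$, $\|\Sigma\|$, $1/\varepsilon$ and the widths. If the iterates stay in this ball and $h_j=1/L$, then
\begin{equation}\label{eq:upper}
\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|\le\Big(\frac{2L\,\varphi(\Theta_0)}{N+1}\Big)^{1/2}.
\end{equation}

To measure the length of a step, let $\Gamma_j$ be the largest operator norm of the Jacobian of $\Theta\mapsto M(\Theta)$ on the segment $[\Theta_j,\Theta_{j+1}]$. Our main result is the following.

\begin{thm}\label{thm:main}
There are absolute constants $q\in\mathbb N$ and $C_0$ with the following property. Let $s_0\in(0,1)$, let $n$ be a positive multiple of $q$, and let $R\ge n$ and $N\ge1$ be integers with
\begin{equation}\label{eq:size}
(1-s_0)\,n\ \ge\ C_0\log R\,\log(RN).
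\end{equation}
Then there are a number $1\le\kappa\le R^{C_0}$ and an $n$-by-$n$ matrix $\Sigma=L_0+S_0$ with integer entries in $[\kappa^2/2,2\kappa^2]$, where $L_0$ is positive semidefinite of rank one and $S_0$ is positive semidefinite with at least $s_0n^2$ zero entries, for which the following holds.

Take any $\varepsilon\in(0,1]$, any network with $\ell_m\le R$, any $\Theta_0$ with $\|U_0\|\le R$, and any step sizes such that, for all $j$,
\begin{equation}\label{eq:steps}
\varphi(\Theta_j)-\varphi(\Theta_{j+1})\ge\frac{h_j}{R}\,\|\nabla\varphi(\Theta_j)\|^2
\qquad\text{and}\qquad h_j\Gamma_j^2\le\frac1\kappa .
\end{equation}
\begin{enumerate}
\item We have $\varphi(\Theta)=\varphi^*$ if and only if $M(\Theta)M(\Theta)^T=L_0$. If $\one^TM_0\ne0$ and $\sum_jh_j=\infty$, then $M_jM_j^T\to L_0$.
\item For all $j\le N$, we have $\|M_jM_j^T-L_0\|_1\ge\varphi(\Theta_j)-\varphi^*\ge1$.
\item If $|\one^TM_0|\ge N^{-1/2}$, then $\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|\ge N^{-1/2}$.
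\end{enumerate}
\end{thm}

For fixed $s_0$ and $R$ polynomial in $n$, condition \eqref{eq:size} allows $N=\exp(\Omega(n/\log n))$. The next statement shows that \eqref{eq:steps} covers the usual step sizes.

\begin{prop}\label{prop:steps}
Let $\Sigma$, $\varepsilon$, the network and $\Theta_0$ be as in Theorem~\ref{thm:main}. Assume that $\nabla\varphi$ is $L$-Lipschitz on $\{\|\Theta\|\le D\}$, and that $h_j\le1/L$ and $\|\Theta_j\|\le D-4n\kappa$ for all $j$. Then \eqref{eq:steps} holds.
\end{prop}

\begin{cor}\label{cor:tight}
Fix $\varepsilon=1$, a depth $m$ and an activation with $\sigma(0)=0$. There is a constant $c$ such that, for every $N\ge3$, some positive semidefinite $\Sigma$, some network of depth $m$ and some $\Theta_0$ satisfy the assumptions of \eqref{eq:upper} with $n$, $D$, $L$, $\|\Sigma\|$, $\varphi(\Theta_0)$ and all widths at most $c(\log N)^c$, while
\[
\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|\ge N^{-1/2}.
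\]
In particular, the exponent $1/2$ in \eqref{eq:upper} cannot be increased at the cost of a factor polynomial in these quantities.
\end{cor}

\begin{rem}[Random initialization]
If the entries of $U_0$ lie in $[-1,1]$, then $\|U_0\|\le R$ as soon as $R\ge\max\{n,\ell_m+1\}$. Suppose also that one coordinate of the output bias is drawn independently of all other parameters, with a density bounded by $B$. Then the condition in part 3) fails with probability at most $2BN^{-1/2}$. Part 2) has no exceptional initializations.
\end{rem}

\begin{rem}[On the step sizes]
The first inequality in \eqref{eq:steps} is Armijo's condition with a small constant. Halving $h_j$ until \eqref{eq:steps} holds always terminates, so admissible steps exist for every network. Unrestricted line searches and momentum methods are not covered.
\end{rem}

\begin{rem}[On the network]
The proof of Theorem~\ref{thm:main} uses only the form $M=UY$ and the bounds on $\|Y\|$. The theorem therefore includes plain gradient descent on $M$, where $Y=1$. It does not bound $\sup_j\|\Theta_j\|$ by a polynomial, which is why Corollary~\ref{cor:tight} uses a particular initialization.
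\end{rem}

\begin{rem}[Limits of the result]
Relative to the entries of $\Sigma$, the error in part 2) is inverse polynomial, with a large exponent that we have not optimized. The matrix $S_0$ is sparse overall, as in \cite{BHNR}, but some of its rows are almost full, so the guarantees of \cite{CLMW,YPCC} do not apply to it. We make no claim for other smoothings or for $k\ge2$. In fact a second column removes the geometric obstacle in our example: by convexity of $\mu_\varepsilon$, the loss along the short path $t\mapsto(\sqrt{1-t}\,M,\sqrt t\,M_*)$, where $M_*M_*^T=L_0$, never exceeds its initial value.
\end{rem}

\section{Construction of the covariance matrix}\label{sec:construction}

The matrix encodes a train of gears, that is, unit complex numbers $z_0,\dots,z_p$ with $z_{\nu+1}=z_\nu^2$. The method is first drawn to the position where every $z_\nu$ equals $1$. At the optimum, $z_0$ is turned by a tiny angle. To get there, $z_p$ must turn through $2^p$ times this angle.

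From now on, $O(\cdot)$ hides absolute constants only. The constant $C_0$ is chosen last, so by \eqref{eq:size} we may assume that $n$ and $R$ exceed any given absolute constant. We set
\[
d:=\lceil6\log_2R\rceil,\qquad a:=2^{-d}\le R^{-6},\qquad\gamma:=a^{15},\qquad\kappa:=a^{-40},
\]
and we let $p$ be the least integer with $2^p\ge a^{-16}\sqrt N$.

\subsection{A system of equations that doubles angles}

A \emph{register} $g$ consists of two real unknowns $u_g,u_{g'}$ and the product equation
\[
(1+u_g)(1+u_{g'})=c_g .
\]
We have $c_g=1$ for all registers but one, denoted by $\star$, for which $c_\star=(1+\gamma)^2$. All other equations are linear.

A \emph{constant register} comes with the equation $u_g=u_{g'}$, which near zero forces $u_g=\sqrt{c_g}-1$. The register $\star$ is constant, with value $\gamma$. The other constant registers have value $0$.

A \emph{squaring gate} takes as input a linear form $t$ in other unknowns. It consists of $d+3$ new registers, numbered $1,\dots,d+3$, and the equations
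\[
u_1=t,\qquad u_2=-t,\qquad 2u_3=u_{1'}+u_{2'},\qquad u_4=-2u_{3'},\qquad u_{i+1}=2u_i\quad(4\le i\le d+2).
\]
These give $1+u_3=1/(1-t^2)$ and $u_{3'}=-t^2$. The output of the gate is $u_{d+3}=t^2/a$.

For $0\le\nu\le p$ we take two registers, whose first unknowns are called $\alpha_\nu$ and $\beta_\nu$. We add three gates, with inputs $\alpha_\nu$, $\beta_\nu$, $\alpha_\nu+\beta_\nu$ and outputs $P_\nu$, $Q_\nu$, $T_\nu$. One more register has first unknown $\chi$. We impose
\begin{gather}
\alpha_{\nu+1}=2\alpha_\nu+P_\nu-Q_\nu,\qquad\beta_{\nu+1}=2\beta_\nu+T_\nu-P_\nu-Q_\nu\qquad(0\le\nu<p),\label{eq:gears}\\
2\alpha_p+P_p+Q_p=0,\qquad\beta_0=u_\star,\label{eq:closing}
\end{gather}
and $\chi=16\alpha_0$. In terms of
\[
z_\nu:=1+(\alpha_\nu+\mathrm i\beta_\nu)/a ,
\]
equations \eqref{eq:gears} say that $z_{\nu+1}=z_\nu^2$, and equations \eqref{eq:closing} say that $|z_p|=1$ and $\im z_0=a^{14}$. The unknown $\chi$ will serve to exclude the solution with $z_0$ near $-1$.

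Finally, we \emph{balance} the system. Whenever the coefficients of a linear equation $\sum_g\lambda_gu_g=0$ do not sum to zero, we add the term $-(\sum_g\lambda_g)u_o$ to its left-hand side, where $o$ is a new constant register of value $0$. With $y:=\one+u$, the linear equations then read $\Lambda y=0$ for an integer matrix $\Lambda$ with $\Lambda\one=0$. Let $\cR(y)$ be the vector of all residuals, namely the numbers
\[
\bar r_g:=y_gy_{g'}-c_g
\]
and the entries of $\Lambda y$. Every register except those of $\alpha_0$ and $\beta_0$ was introduced with one linear equation, and \eqref{eq:closing} supplies two more. Hence there are as many equations as unknowns, and their number is $O(pd)$.

\subsection{From the system to a matrix}

The entries of $\Lambda$ are bounded by an absolute constant, and so is the number of nonzero entries in each of its rows and columns. Thus $w:=2\Lambda^T\Lambda$ has even entries, and there is an even absolute constant $q\ge4$ with $\|w\|_\infty\le q-2$.

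Split $\{1,\dots,n\}$ into classes of $q$ indices. Assign one class to each unknown, and call these classes and their indices \emph{active}. The number of active indices is $n'=O(\log R\,\log(RN))$, so \eqref{eq:size} gives $p\le n'\le(1-s_0)n/3$. The remaining classes, of which there are at least three, are \emph{passive}. We set $w_{fg}:=0$ whenever the class $f$ or the class $g$ is passive.

Choose a symmetric matrix $W\in\{-1,0,1\}^{n\times n}$ whose block between classes $f$ and $g$ is circulant with row sums $w_{fg}$, as follows.
\begin{itemize}
\item The block between two distinct passive classes is zero.
\item In the block between the two classes of a register, two consecutive wrapped diagonals are zero, and the other $q-2$ are $\pm1$.
\item All other entries are $\pm1$, and $W_{ii}=-1$.
\end{itemize}
Off the diagonal blocks, this is possible because $q$ and $w_{fg}$ are even and $|w_{fg}|\le q-2$. In a diagonal block, the offsets $0$ and $q/2$ together contribute $0$ or $-2$ to the row sum, and each of the other $(q-2)/2$ symmetric pairs of offsets contributes $\pm2$. This yields every even row sum in $[-q,q-2]$.

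We call the elements of $E:=\{(i,l):W_{il}=0\}$ \emph{edges}. The edges of a register form one cycle of length $2q$, and every passive index lies in a triangle of edges. Define $\Sigma:=\kappa^2\hS$, where
\[
\hS_{il}:=\begin{cases}
1+40na&\text{if }i=l,\\
(1+\gamma)^2&\text{if $(i,l)$ is an edge of the register $\star$},\\
1-20aW_{il}&\text{otherwise.}
\end{cases}
\]
The entries of $\Sigma$ are integers in $[\kappa^2/2,2\kappa^2]$.

\subsection{The planted decomposition}

Let $\theta^*:=\arcsin(a^{14})$. Setting $z_\nu=\exp(\mathrm i2^\nu\theta^*)$ and evaluating the gates gives a solution $y^*$ of $\cR(y^*)=0$. Every gate input is at most $(1+\sqrt2)a$ in absolute value, so $\|y^*-\one\|_\infty\le7a$. Let $x^*\in\R^n$ equal $y^*_g$ on each active class $g$, and $1$ on the passive classes. We put
\[
L_0:=\kappa^2x^*(x^*)^T,\qquad S_0:=\Sigma-L_0 .
\]
The matrix $S_0$ vanishes on $E$, so it has at most $2nn'+qn\le(1-s_0)n^2$ nonzero entries. The off-diagonal entries of $S_0/\kappa^2$ are at most $35a$ in absolute value, and its diagonal entries are at least $40na-15a$. Hence $S_0$ is diagonally dominant and positive semidefinite.

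\section{Proof of the lower bound}\label{sec:proof}

We first study the loss as a function of the output. Lemma~\ref{lem:system} describes the approximate solutions of the system, and Lemma~\ref{lem:sublevel} shows that a low sublevel set consists of such solutions. On this set, the gradient is not too small (Lemma~\ref{lem:PL}), and every path from $\one$ to the optimum is long (Lemma~\ref{lem:winding}). Lemma~\ref{lem:loading} gives the estimates that bring the iterates close to $\one$. The network enters only in the proof of Theorem~\ref{thm:main}.

We use the following notation. Let $\tau:=\varepsilon/\kappa^2\le a^{80}$ and
\[
F(x):=\sum_{i,l}\mu_\tau(x_ix_l-\hS_{il}),\qquad\text{so that}\qquad\varphi(\Theta)=\kappa^2F\big(M(\Theta)/\kappa\big).
\]
Put $r_{il}:=x_ix_l-\hS_{il}$, $\tilde\mu:=\mu_\tau-\tau/2\ge0$ and $F^*:=|E|\tau/2-\sum_{i,l}W_{il}\hS_{il}$. For $(i,l)\notin E$ we have $\mu_\tau(r_{il})\ge W_{il}r_{il}$, with equality when $W_{il}r_{il}\ge\tau$. Therefore
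\begin{equation}\label{eq:LB}
F(x)\ge F^*+\sum_{E}\tilde\mu(r_{il})+x^TWx,\qquad\text{with equality if }\|x-\one\|_\infty\le9a .
\end{equation}

Let $\cB:=\{x:\|x-\one\|_\infty\le R^{-3}\}$. For $x\in\cB$, let $y_g$ be the mean of $x$ over the active class $g$. This turns $u=y-\one$ and the $z_\nu$ into functions of $x$. Let $\bar x$ equal $y_g$ on each active class $g$ and $1$ on the passive classes, and set
\[
\delta:=x-\bar x,\qquad r:=\max_E|r_{il}|,\qquad\cE:=\sum_E\tilde\mu(r_{il})+2q\|\Lambda y\|^2 .
\]
If a vector is constant on classes, its image under $W$ is constant on classes and zero on the passive ones, hence orthogonal to $\delta$. In particular,
\begin{equation}\label{eq:split}
x^TWx=2q\|\Lambda y\|^2+\delta^TW\delta .
\end{equation}
The sublevel set of interest is $\cT:=\{x\in\cB:F(x)\le F^*+a^5\}$.

\begin{lem}\label{lem:system}
Let $y=\one+u$ satisfy $\|u\|_\infty\le R^{-3}$ and $e:=\|\cR(y)\|_\infty\le a^{9/4}$. Put $\eta:=e/a^2$.
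\begin{enumerate}
\item We have $z_{\nu+1}=z_\nu^2+O(\eta)$ for $\nu<p$, $|z_\nu|=1+O(\eta)$ for $\nu\le p$, and $\im z_0=a^{14}+O(\eta)$.
\item Either $z_0=1+O(\eta+a^{14})$ and $\|u\|_\infty\le7a$, or else $\chi\le-31a$.
\item The Jacobian $\cR'(y)$ is invertible, and $\|\cR'(y)^{-1}b\|_\infty=O(2^pa^{-2}\|b\|_\infty)$ for all $b$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix any vector $\dot y$ with $\|\cR'(y)\dot y\|_\infty\le1$, and let a dot denote the derivative in the direction $\dot y$. Since the Jacobian is square, 3) follows once we show that $\|\dot y\|_\infty=O(2^pa^{-2})$.

\noindent\textbf{Step 1.} A constant register with residuals $e_1=y_g-y_{g'}$ and $e_2=\bar r_g$ satisfies $y_g=e_1/2+(c_g+e_2+e_1^2/4)^{1/2}$. So it differs from its exact value by $O(e)$, and its derivative is $O(1)$. Hence every equation, written as it was before balancing, holds with an error of size $O(e)$ whose derivative is $O(1)$.

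Consider a gate with input $t$. Solving the equations of its first three registers in order gives $u_{3'}=\psi(t,\mathbf e)$, where $\mathbf e\in\R^6$ lists their errors. Here $\psi$ is a fixed rational function, smooth near the origin, with $\psi(t,0)=-t^2$. The remaining $d$ linear equations multiply $u_{3'}$ by $-1/a$, and their own errors by factors whose sum is at most $1/a$. Thus
\begin{equation}\label{eq:gate}
u_{d+3}=\frac{t^2+O(e)}{a},\qquad\dot u_{d+3}=\frac{2t\dot t+O(e|\dot t|+1)}{a}.
\end{equation}
In the same way, every unknown of the gate is at most $1.1\max\{|t|,t^2/a\}+O(e/a)$ in absolute value and has derivative $O((|\dot t|+1)/a)$.

\noindent\textbf{Step 2.} Inserting \eqref{eq:gate} into \eqref{eq:gears} and \eqref{eq:closing} gives, for an absolute constant $C$,
\[
|z_{\nu+1}-z_\nu^2|\le C\eta,\qquad\big||z_p|^2-1\big|\le C\eta,\qquad|\im z_0-a^{14}|\le C\eta .
\]
If $||z_{\nu+1}|-1|\le2C\eta$, then $||z_\nu|^2-1|\le3C\eta$. So $|z_\nu|\ge1/2$, and therefore $||z_\nu|-1|\le2C\eta$. Backward induction proves 1).

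It follows that $z_0=\pm1+O(\eta+a^{14})$. With the minus sign, $\chi=16\alpha_0+O(e)\le-31a$. With the plus sign, $|\chi|\le a$. Moreover every gate input satisfies $|t|\le(1+\sqrt2+O(\eta))a$, so $t^2/a\le6a$, and Step 1 gives 2).

\noindent\textbf{Step 3.} The derivative estimate in \eqref{eq:gate} similarly yields
\[
\dot z_{\nu+1}=2z_\nu\dot z_\nu+O(\eta|\dot z_\nu|+a^{-2}),\qquad
\re(\dot z_p/z_p)=O(\eta|\dot z_p|+a^{-2}),\qquad\im\dot z_0=O(a^{-2}).
\]
Put $\zeta_\nu:=2^{-\nu}\dot z_\nu/z_\nu$ and $Z:=\max_\nu|\zeta_\nu|$. Dividing the first relation by $2^{\nu+1}z_{\nu+1}$ gives $\zeta_{\nu+1}=\zeta_\nu+O(\eta Z+2^{-\nu}a^{-2})$. Hence
\[
\zeta_\nu=\zeta_0+O(p\eta Z+a^{-2})\qquad\text{for all }\nu .
\]
The second relation gives $\re\zeta_p=O(\eta Z+a^{-2})$. The third, with $z_0=\pm1+O(\eta+a^{14})$, gives $\im\zeta_0=O((\eta+a^{14})Z+a^{-2})$. Altogether,
\[
Z=O\big((p\eta+a^{14})Z+a^{-2}\big).
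\]
Since $p\eta\le Ra^{1/4}\le R^{-1/2}$, we get $Z=O(a^{-2})$. So $\dot\alpha_\nu$ and $\dot\beta_\nu$ are $O(2^p/a)$. By Step 1 and the product equations, all coordinates of $\dot y$ are $O(2^pa^{-2})$.
\end{proof}

\begin{lem}\label{lem:sublevel}
The following statements hold.
\begin{enumerate}
\item On $\cB$, we have $\|\delta\|_\infty=O(r)$, $\bar r_g=O(r)$, $r+\|\cR(y)\|_\infty=O(\sqrt\cE)$ and $F(x)-F^*\ge\cE/2$.
\item On $\cT$, Lemma~\ref{lem:system} applies, and the first alternative of its part 2) holds. Moreover, $\|x-\one\|_\infty\le8a$ and $F(x)-F^*\le2\cE$.
\item We have $\{F\le F^*+a^5\}=\cT\cup(-\cT)$. The minimum of $F$ is $F^*$, and it is attained exactly at $\pm x^*$.
\item If $F(x)\le R^{-3}/2$, then $x\in\cB\cup(-\cB)$.
\end{enumerate}
\end{lem}

\begin{proof}
1) If two indices $i,i'$ of an active class have a common neighbour $l$, then $(x_i-x_{i'})x_l=r_{il}-r_{i'l}$. Summing along the cycle gives $\delta_i=O(r)$. A passive index $i$ lies in a triangle $i,l,l'$, so $x_i^2=(x_ix_l)(x_ix_{l'})/(x_lx_{l'})=1+O(r)$. Thus $\|\delta\|_\infty=O(r)$, and consequently $\bar r_g=O(r)$.

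Since $r\le4R^{-3}$, we have $\cE\ge\tilde\mu(r)\ge r^2/(2\max\{r,\tau\})\ge R^3r^2/8$. This gives the bounds on $r$ and $\cR(y)$, and also
\begin{equation}\label{eq:dWd}
|\delta^TW\delta|\le n^2\|\delta\|_\infty^2=O(R^2r^2)\le\cE/2 .
\end{equation}
The last claim of 1) now follows from \eqref{eq:LB} and \eqref{eq:split}.

2) On $\cT$, part 1) shows that $\|\cR(y)\|_\infty$ and $\|\delta\|_\infty$ are $O(a^{5/2})$, so Lemma~\ref{lem:system} applies. Suppose that $\chi\le-31a$. Take $i$ in the class of $\chi$ and a passive $l$ with $W_{il}=1$. Then $r_{il}\le-10a$, so $\mu_\tau(r_{il})-W_{il}r_{il}\ge20a$. Keeping this excess in \eqref{eq:LB} gives $F(x)\ge F^*+20a$, a contradiction. Hence $\|u\|_\infty\le7a$ and $\|x-\one\|_\infty\le8a$. So \eqref{eq:LB} is an equality, and \eqref{eq:dWd} gives $F(x)-F^*\le2\cE$.

4) We have $\|xx^T-\one\one^T\|_1\le F(x)+60n^2a\le R^{-3}$. So all $x_i$ have the same sign, and $||x_i|-1|\le|x_i^2-1|\le R^{-3}$.

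3) By \eqref{eq:LB} and \eqref{eq:split}, $F^*=F(x^*)=O(n^2a)$. The first claim then follows from 4), because $F$ is even, and 1) shows that $F^*$ is the minimum. At a minimizer in $\cT$ we have $\cE=0$, hence $\delta=0$ and $\cR(y)=0$. By 2), $z_0=\exp(\mathrm i\theta^*)$, and this determines all unknowns.
\end{proof}

The next lemma gives the sharp exponent: up to polynomial factors, the slope of the valley is at least the inverse of its length.

\begin{lem}\label{lem:PL}
For $x\in\cT$, we have $\|\nabla F(x)\|\ge2^{-p}a^3\sqrt{F(x)-F^*}$.
\end{lem}

\begin{proof}
Write $G:=\|\nabla F(x)\|$. By Lemma~\ref{lem:sublevel}, \eqref{eq:LB} is an equality in a neighbourhood of $x$.

\noindent\textbf{Step 1.} Let $\bar v$ be a vector indexed by the unknowns, with $y_g\bar v_{g'}+y_{g'}\bar v_g=\bar r_g$ for every register. We also regard it as a vector of $\R^n$ that is constant on classes and zero on the passive ones. For $v:=\bar v+\delta$ and $(i,l)\in E$, expanding $x=\bar x+\delta$ gives
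\[
x_iv_l+v_ix_l=r_{il}+\delta_i\delta_l+\delta_i\bar v_l+\bar v_i\delta_l .
\]
Also $x^TWv=2q\langle\Lambda y,\Lambda\bar v\rangle+\delta^TW\delta$. As $|\tilde\mu'|\le1$, we obtain
\begin{equation}\label{eq:test}
\langle\nabla F(x),v\rangle\ge\sum_E\tilde\mu'(r_{il})r_{il}+4q\langle\Lambda y,\Lambda\bar v\rangle-3n^2\|\delta\|_\infty\big(\|\delta\|_\infty+\|\bar v\|_\infty\big).
\end{equation}

\noindent\textbf{Step 2.} Suppose that $r>\tau$. Take $\bar v_g=0$ and $\bar v_{g'}=\bar r_g/y_g$ in every register, so that $\|\bar v\|_\infty=O(r)$. The sum in \eqref{eq:test} is at least $r$, and the other two terms are $O(n^2a^{5/2}r)$. Hence $G\|v\|\ge r/2$, while $\|v\|=O(\sqrt n\,r)$. Thus $G\ge a^3$, which suffices. From now on we assume that $r\le\tau$.

\noindent\textbf{Step 3.} We show that $\|\delta\|\le G$. On $E$, put $\lambda_{il}:=\bar x_i\delta_l+\delta_i\bar x_l$. The number $r_{il}-\lambda_{il}-\delta_i\delta_l$ equals $\bar r_g$ on the edges of a register $g$, and $0$ on passive edges. The $\lambda_{il}$ sum to zero over the edges of a register, because these form a cycle and $\delta$ has mean zero on both classes. Therefore
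\begin{align*}
\langle\nabla F(x),\delta\rangle&=\frac1\tau\sum_Er_{il}(\lambda_{il}+2\delta_i\delta_l)+2\delta^TW\delta\\
&=\frac1\tau\sum_E\lambda_{il}^2+\frac1\tau\sum_E(\lambda_{il}+2r_{il})\delta_i\delta_l+2\delta^TW\delta .
\end{align*}
Since $\lambda_{il}+2r_{il}=O(\tau)$, the last two terms are $O(n^2\|\delta\|_\infty^2)$. Along a cycle we have $\lambda_{il}-\lambda_{i'l}=(\delta_i-\delta_{i'})\bar x_l$, and in a passive triangle we have $2\delta_i=\lambda_{il}+\lambda_{il'}-\lambda_{ll'}$. So $\|\delta\|_\infty=O(\max_E|\lambda_{il}|)$. As $\tau\le a^{80}$, it follows that $\langle\nabla F(x),\delta\rangle\ge\|\delta\|^2$, which proves the claim.

\noindent\textbf{Step 4.} Take $\bar v:=\cR'(y)^{-1}\cR(y)$. It meets the requirement of Step 1, and $\Lambda\bar v=\Lambda y$. By Lemmas~\ref{lem:system} and~\ref{lem:sublevel}, $\|\delta\|_\infty+\|\bar v\|_\infty=O(2^pa^{-2}\sqrt\cE)$. Convexity gives $\tilde\mu'(t)t\ge\tilde\mu(t)$, so \eqref{eq:test} and Step 3 yield
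\[
\cE\le G\,(\sqrt n+3n^2)\big(\|\delta\|_\infty+\|\bar v\|_\infty\big)=O\big(n^22^pa^{-2}G\sqrt\cE\big).
\]
We conclude using $F(x)-F^*\le2\cE$ and $n^2a\le R^{-4}$.
\end{proof}

\begin{lem}\label{lem:winding}
Let $\xi^{(0)},\dots,\xi^{(J)}\in\cT$ satisfy $\|\xi^{(0)}-\one\|\le a^6$, $\|\xi^{(j+1)}-\xi^{(j)}\|\le a^2$ for all $j<J$, and $F(\xi^{(J)})\le F^*+a^{33}$. Then $\sum_{j<J}\|\xi^{(j+1)}-\xi^{(j)}\|\ge\sqrt N$.
\end{lem}

\begin{proof}
Each $z_\nu$ is a $(1/a)$-Lipschitz function of $x$. It equals $1$ at $x=\one$ and has modulus close to $1$ on $\cT$. We can therefore choose arguments $\theta_\nu^{(j)}\in\R$ of $z_\nu(\xi^{(j)})$ with
\[
|\theta_\nu^{(0)}|\le2a^5,\qquad|\theta_\nu^{(j+1)}-\theta_\nu^{(j)}|\le\frac2a\,\|\xi^{(j+1)}-\xi^{(j)}\|\le2a .
\]
By Lemmas~\ref{lem:system} and~\ref{lem:sublevel}, each of the numbers $\theta_0^{(j)}$ and $\theta_{\nu+1}^{(j)}-2\theta_\nu^{(j)}$ lies within $O(\sqrt a)$ of a multiple of $2\pi$. These numbers start near zero and move by at most $6a$ per step, so the multiple is always zero.

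At $\xi^{(J)}$ we have $\eta=O(a^{33/2-2})=O(a^{29/2})$. Hence $\theta_0^{(J)}=a^{14}+O(a^{29/2})$ and $\theta_{\nu+1}^{(J)}=2\theta_\nu^{(J)}+O(a^{29/2})$. It follows that
\[
\theta_p^{(J)}=2^p\big(a^{14}+O(a^{29/2})\big)\ge\tfrac12a^{-2}\sqrt N .
\]
The length of the path is at least $\frac a2\,(\theta_p^{(J)}-\theta_p^{(0)})\ge\sqrt N$.
\end{proof}

It remains to show that the iterates enter $\cT$ near $\one$. Let $\cV$ be the plane spanned by the indicator vectors of the active and of the passive indices, and let $\Pi$ be the orthogonal projection onto $\cV^\perp$. Since $\Lambda\one=0$, we have $W\cV=\{0\}$.

\begin{lem}\label{lem:loading}
Let $x\in\cB$.
\begin{enumerate}
\item We have $\langle\nabla F(x),\Pi x\rangle\ge-2n\|\Pi x\|^2-O(\gamma)$.
\item If $\|x-\one\|\le a^6$, then $x\in\cT$.
\item If $\|x-\one\|>a^6$ and $\|\Pi x\|\le a^7$, then $F(x)\ge F^*+a^6/2$ and $\|\nabla F(x)\|\ge1/2$.
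\end{enumerate}
\end{lem}

\begin{proof}
Let $F_0$ be defined like $F$, with the $4q$ entries $(1+\gamma)^2$ of $\hS$ replaced by $1$. Then $|F-F_0|=O(\gamma)$. The analogue of \eqref{eq:LB} holds for $F_0$ with the same $F^*$, and $F_0(\one)=F^*$. Because $\mu_\tau$ is convex and $|\mu_\tau'|\le1$, both $F$ and $F_0$ satisfy
\begin{equation}\label{eq:weak}
F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle-n\|x'-x\|^2\qquad\text{for all }x,x'\in\R^n .
\end{equation}
From now on, $x':=x-\Pi x$, which lies in $\cV\cap\cB$.

1) Every row of $W$ sums to zero over the active columns and over the passive columns. The number of its zeros in each of these two groups depends only on whether the row is active or passive. So all active rows of the modified $\hS$ contain the same entries in each group, up to order, and the same holds for all passive rows. Consequently $\nabla F_0(x')\in\cV$, and \eqref{eq:weak} gives $F_0(x)\ge F_0(x')-n\|\Pi x\|^2$. Applying \eqref{eq:weak} to $F$ then gives
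\[
\langle\nabla F(x),\Pi x\rangle\ge F(x)-F(x')-n\|\Pi x\|^2\ge-2n\|\Pi x\|^2-O(\gamma).
\]

2) On $\cB$ we have $\|\nabla F\|=O(n^{3/2})$. Hence $F(x)\le F^*+O(\gamma+n^{3/2}a^6)\le F^*+a^5$.

3) Every index $i$ has an edge $(i,l)$ with $x'_l=x'_i$. This edge contributes at least $|x_i'-1|-\tau$ to the sum in \eqref{eq:LB} for $F_0$. Thus $F_0(x')\ge F^*+\|x'-\one\|_1-n\tau$, and
\[
F(x)-F(\one)\ge\|x-\one\|-O(n^{3/2}a^7)\ge\tfrac34\|x-\one\| .
\]
The first claim follows because $F(\one)\ge F^*$. By \eqref{eq:weak}, we also get $\|\nabla F(x)\|\ge\frac34-n\|x-\one\|\ge\frac12$.
\end{proof}

We can now follow the iterates through an arbitrary network.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The properties of $\Sigma$, $L_0$ and $S_0$ were checked in Section~\ref{sec:construction}. The output bias makes $M(\cdot)$ surjective. Hence $\varphi^*=\kappa^2F^*$, and Lemma~\ref{lem:sublevel} describes the minimizers.

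Put $x^{(j)}:=M_j/\kappa$, $V_j:=U_j/\kappa$, $t_j:=h_j\|Y_j\|^2$ and $\Delta_j:=F(x^{(j)})-F(x^{(j+1)})$. The gradient of $\varphi$ with respect to $U$ at $\Theta_j$ is $\kappa\nabla F(x^{(j)})Y_j^T$. Therefore
\begin{equation}\label{eq:update}
x^{(j)}=V_jY_j,\qquad V_{j+1}=V_j-h_j\nabla F(x^{(j)})Y_j^T,\qquad
\|\nabla\varphi(\Theta_j)\|\ge\kappa\|Y_j\|\,\|\nabla F(x^{(j)})\| .
\end{equation}
We also have $\Gamma_j\ge\|Y_j\|\ge1$ and $\|M_{j+1}-M_j\|\le\Gamma_jh_j\|\nabla\varphi(\Theta_j)\|$. So \eqref{eq:steps} implies
\begin{equation}\label{eq:descent}
h_j\le t_j\le\frac1\kappa,\qquad t_j\|\nabla F(x^{(j)})\|^2\le R\Delta_j,\qquad\|x^{(j+1)}-x^{(j)}\|^2\le\frac R\kappa\,\Delta_j .
\end{equation}
We split the trajectory into three phases, at times $j_1\le j_2$ that may be infinite.

\noindent\textbf{Step 1.} If $\|x\|_\infty^2\le1-21a$, then all $r_{il}\le-a$, and so
\begin{equation}\label{eq:origin}
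F(x)=\|\hS\|_1-(\one^Tx)^2,\qquad\nabla F(x)=-2(\one^Tx)\one .
\end{equation}
This applies to $x^{(0)}$, because $\|x^{(0)}\|\le R\sqrt{R+1}/\kappa\le a^{39}$. Hence $F(x^{(0)})\le2n^2$, and by \eqref{eq:descent} we have $\|x^{(j+1)}-x^{(j)}\|\le a^{19}$ for all $j$.

Let $j_1$ be the first index with $\|x^{(j_1)}\|_\infty^2>1-21a$. For $j<j_1$, Lemma~\ref{lem:sublevel} gives $x^{(j)}\notin\cT\cup(-\cT)$, so $F(x^{(j)})>F^*+a^5$. For these $j$, \eqref{eq:origin} and the monotonicity of $F(x^{(j)})$ also give
\[
\|\nabla\varphi(\Theta_j)\|\ge\kappa\|\nabla F(x^{(j)})\|\ge|\one^TM_0| .
\]

By \eqref{eq:update} and \eqref{eq:origin}, the projection of the columns of $V_j$ onto $\one^\perp$ does not change up to time $j_1$. Suppose that $j_1$ is finite. Then $\|\Pi V_{j_1}\|\le a^{39}$, and $x^{(j_1)}$ is within $a^{39}$ of a multiple of $\one$. Since the steps are short, $1-21a\le\|x^{(j_1)}\|_\infty\le1$. As $F$ is even, we may change the sign of all $V_j$ and $x^{(j)}$ and assume that $\|x^{(j_1)}-\one\|_\infty\le22a$. Then $F(x^{(j_1)})=O(n^2a)$. By part 4) of Lemma~\ref{lem:sublevel}, and again because the steps are short, $x^{(j)}\in\cB$ for all $j\ge j_1$.

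\noindent\textbf{Step 2.} Let $j_2\ge j_1$ be the first index with $\|x^{(j_2)}-\one\|\le a^6$. We claim that $\|\Pi x^{(j)}\|\le a^7$ for $j_1\le j\le j_2$. This holds at $j_1$. For $j\ge j_1$, relations \eqref{eq:update} and \eqref{eq:descent} and part 1) of Lemma~\ref{lem:loading} give
\begin{align*}
\|\Pi V_{j+1}\|^2&=\|\Pi V_j\|^2-2h_j\langle\nabla F(x^{(j)}),\Pi x^{(j)}\rangle+h_jt_j\|\Pi\nabla F(x^{(j)})\|^2\\
&\le(1+4nt_j)\|\Pi V_j\|^2+O(\gamma t_j)+\frac R\kappa\,\Delta_j .
\end{align*}
Assume the claim up to an index $j<j_2$. By part 3) of Lemma~\ref{lem:loading} and \eqref{eq:descent},
\[
\sum_{i=j_1}^jt_i\le4R\sum_{i=j_1}^j\Delta_i=O(Rn^2a)\le\frac1n .
\]
Iterating the recursion gives $\|\Pi V_{j+1}\|^2\le\exp(4)\,(a^{78}+O(\gamma)+R/\kappa)=O(\gamma)$. Therefore $\|\Pi x^{(j+1)}\|^2=O(R\gamma)\le a^{14}$, which proves the claim.

By Lemma~\ref{lem:loading}, for $j_1\le j<j_2$ we thus have $F(x^{(j)})\ge F^*+a^6/2$ and $\|\nabla F(x^{(j)})\|\ge1/2$.

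\noindent\textbf{Step 3.} By part 2) of Lemma~\ref{lem:loading} and monotonicity, $x^{(j)}\in\cT$ for all $j\ge j_2$. Let $j_2\le j\le N$. By the Cauchy--Schwarz inequality and \eqref{eq:descent},
\[
\Big(\sum_{i=j_2}^{j-1}\|x^{(i+1)}-x^{(i)}\|\Big)^2\le N\,\frac R\kappa\,a^5<N .
\]
Lemma~\ref{lem:winding} therefore forces $F(x^{(j)})>F^*+a^{33}$. Since $2^p<2a^{-16}\sqrt N$, Lemma~\ref{lem:PL} and \eqref{eq:update} give
\[
\|\nabla\varphi(\Theta_j)\|\ge a^{-40}\,2^{-p}\,a^{3}\,a^{33/2}\ge N^{-1/2}.
\]

\noindent\textbf{Step 4.} In each phase, every $j\le N$ satisfies $\varphi(\Theta_j)-\varphi^*\ge\kappa^2a^{33}\ge1$. As $\mu_\varepsilon$ is $1$-Lipschitz, this proves part 2) of the theorem. The gradient bounds of Steps 1 to 3 prove part 3).

Finally, let $\one^TM_0\neq0$ and $\sum_jh_j=\infty$. By \eqref{eq:descent}, $\liminf_j\|\nabla F(x^{(j)})\|=0$. This gradient is bounded away from zero in the first two phases, so $j_2$ is finite. Lemma~\ref{lem:PL} and monotonicity then give $F(x^{(j)})\to F^*$. Since $x^*$ is the only minimizer in the compact set $\cT$, we get $x^{(j)}\to x^*$, which completes part 1).
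\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
The segment $[\Theta_j,\Theta_{j+1}]$ lies in the ball of radius $D-4n\kappa$. For $0\le t\le h_j$, the Lipschitz bound gives
\[
\varphi\big(\Theta_j-t\nabla\varphi(\Theta_j)\big)\le\varphi(\Theta_j)-\tfrac t2\|\nabla\varphi(\Theta_j)\|^2 ,
\]
which implies the first inequality of \eqref{eq:steps}. By \eqref{eq:origin}, $\varphi(\Theta_0)\le\|\Sigma\|_1\le2n^2\kappa^2$. Hence
\begin{equation}\label{eq:coercive}
\varphi(\Theta)\le\varphi(\Theta_0)\quad\Longrightarrow\quad\|M(\Theta)\|^2\le\varphi(\Theta)+\|\Sigma\|_1\le4n^2\kappa^2 .
\end{equation}

Take a point $\Theta$ of the segment at which the Jacobian of $M$ maps some unit vector to a vector of length $\Gamma_j$. Multiply $U$ on the left by an orthogonal matrix that turns this image into the direction of $x^*$. This is an isometry of the parameter space, and it rotates the output. Then shift the output bias so that the output becomes $\kappa x^*$. The shift leaves the Jacobian unchanged, and by \eqref{eq:coercive} its length is less than $4n\kappa$. We obtain a minimizer $\Theta'$ of $\varphi$ with $\|\Theta'\|<D$, and a unit vector $\omega$ such that
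\[
M(\Theta'+t\omega)=\kappa x^*+t\,\Gamma_j\,x^*/\|x^*\|+o(t).
\]

Near $x^*$ the function $F$ is a polynomial. As $|E|\ge2n$, \eqref{eq:LB} gives $F(tx^*)-F^*\ge n(t^2-1)^2/\tau$ for $t$ near $1$. So the second derivative of $F$ at $x^*$ in the unit direction $x^*/\|x^*\|$ is at least $1/\tau\ge\kappa^2$. Therefore
\[
\tfrac12\kappa^2\Gamma_j^2t^2+o(t^2)\le\varphi(\Theta'+t\omega)-\varphi^*\le\tfrac12Lt^2 .
\]
Thus $L\ge\kappa^2\Gamma_j^2$, and $h_j\Gamma_j^2\le\kappa^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Take $s_0=1/2$, and let $R=n$ be the least positive multiple of $q$ that satisfies \eqref{eq:size}. Then $n=O(\log^2N)$. Let all hidden layers have width one. Set all initial parameters to zero, except the output bias $b^{(m)}=(1,0,\dots,0)^T$. As long as $v_m=0$ and $A^{(m)}=0$, the gradient with respect to every other parameter vanishes. Hence only $b^{(m)}$ moves, and $\|\Theta_j\|=\|M_j\|$.

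Put $D:=6n\kappa$, let $L$ be the Lipschitz constant in \eqref{eq:upper}, and take $h_j=1/L$. Suppose that $\varphi(\Theta_j)\le\varphi(\Theta_0)$. Then $\|\Theta_j\|\le2n\kappa$ by \eqref{eq:coercive}. Since $\nabla\varphi(0)=0$, the next step has length at most $\|\Theta_j\|$. It stays in the ball of radius $D$ and therefore does not increase $\varphi$. By induction, $\|\Theta_j\|\le2n\kappa=D-4n\kappa$ for all $j$.

Proposition~\ref{prop:steps} and part 3) of Theorem~\ref{thm:main} now apply. All quantities listed in the corollary are polynomial in $n$.
\end{proof}

\end{document}
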